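# COORDINATE-FREE CHOICES OF QUASIDIFFERENTIALS ARE UNSTABLE IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia asked whether the equivalent quasidifferentials of a function at a point have a kernel. We consider all rules that select one quasidifferential for each directional derivative. A rule is called stable if the selected pair is at most a constant times larger than the smallest equivalent pair.

Let $n\ge3$. A positively homogeneous stable rule on $\mathbf R^n$ that commutes with a given group of linear changes of variable exists if and only if the group preserves an inner product up to scale. A class of piecewise linear functions, closed under linear combinations and linear substitutions, has a stable coordinate-free rule if and only if its members are linear combinations of linear forms and their absolute values. We determine where a coordinate-free rule can be continuous, and construct one difference of convex functions along which every such rule is unbounded on every open set. The unavoidable loss is of order $N$ for polytopes with $N$ vertices.

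**Key words:** Quasidifferentiable function, kernel of quasidifferentials, pairs of convex sets, difference of convex functions, change of variables.

## CONTENTS

1. Introduction
2. Rules and the directional subderivative
3. Stable rules for a class and a group
4. Continuity of a coordinate-free rule
5. Other results

## 1. INTRODUCTION

A function $f$ is quasidifferentiable at $x\in\mathbf R^n$, in the sense of [4], if there are nonempty compact convex sets $A,B$ such that

$$h(d):=f'(x;d)=\max_{v\in A}\langle v,d\rangle+\min_{w\in B}\langle w,d\rangle,\qquad d\in\mathbf R^n. \tag{1.1}$$

We write $\mathcal Dh$ for the family of all such pairs $[A,B]$. Continuity of a quasidifferential mapping has a meaning only after one member of this family has been chosen.

For a convex function the choice is $[\partial f(x),\{0\}]$. It does not depend on the coordinates, and it is never much larger than any equivalent pair. Xia [11] observed that it is recovered by the formula

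$$Kh:=\Big[\bigcap_{[A,B]\in\mathcal Dh}(A+B),\ \bigcap_{[A,B]\in\mathcal Dh}(B-B)\Big]. \tag{1.2}$$

He asked whether a general quasidifferentiable function has a kernel of some kind, and he sought classes of functions whose kernels have a linear calculus and are semicontinuous; see also [12].

In the plane the answer is positive. Minimal pairs are unique up to translation [6], [9], and Gao, Xia and Zhang [5] proved that $Kh\in\mathcal Dh$ for every $h$. In higher dimensions (1.2) has been studied under additional hypotheses; see [7]. Minimal pairs are no longer unique in $\mathbf R^3$ [6], [8], and a planar construction of minimal piecewise linear decompositions does not extend to higher dimensions [3]. These facts concern particular constructions. They leave open whether some other representative, not necessarily minimal, shares the two properties of $[\partial f(x),\{0\}]$ noted above.

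This paper decides that question. We admit any rule that selects a member of $\mathcal Dh$, with no requirement of minimality, measurability or a sum rule. The ⊛-kernel of [11], which reconstructs $h$ through auxiliary functions, is not asserted there to be a quasidifferential. Our results concern representatives that are quasidifferentials.

The main result is Theorem 3.6. Take a group of linear changes of variable containing the dilations. Take either all directional derivatives (1.1), or a linear class of them generated by functions that are piecewise linear or $C^2$ away from the origin. A stable rule on the class that commutes with the group exists in exactly three cases:

- the dimension is at most two;
- the group preserves an inner product up to scale;
- every member of the class is a linear combination of linear forms and their absolute values.

Thus for $n\ge3$ no positively homogeneous stable rule on all quasidifferentiable functions is independent even of the unit in which one variable is measured.

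Coordinate-free rules do exist in every dimension. For $n\ge3$, Section 4 shows that they can be continuous exactly at the directional derivatives that depend on all $n$ variables. It also gives one function along which all of them are nowhere locally bounded. Section 5 finds the order of the loss for polytopes and for approximate representations.

Several ingredients have precedents. Extremal decompositions into convex functions go back to Zalgaller [13]. Testing a difference of convex functions along a convex curve is classical; see [10]. The differences in Lemma 3.4 are those used to pass from truncated powers to box splines [2]. The density argument in Lemma 3.5 is an elementary form of the degree-one case of Alesker's irreducibility theorem [1]. Apart from standard facts, the only result used without proof is the planar theorem of [5].

## 2. RULES AND THE DIRECTIONAL SUBDERIVATIVE

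Let $\mathcal H_n$ be the space of differences of finite sublinear functions on $\mathbf R^n$, and let $\sigma_A$ be the support function of $A$. Then (1.1) reads $h=\sigma_A-\sigma_{-B}$. For a pair $P=[A,B]$ put

$$\rho_P(d)=\max_{v\in A\cup B}|\langle v,d\rangle|,\qquad |P|=\max_{|d|\le1}\rho_P(d),\qquad \|h\|=\min_{P\in\mathcal Dh}|P|.$$

The minimum exists by Blaschke's selection theorem and defines a norm on $\mathcal H_n$. It is the least $M$ for which the subfamily $\mathcal D_Mf(x)$ of [11] is nonempty. Continuity will refer to this norm and to the Hausdorff metric on each component of a pair.

For a linear map $T$ put $T^*P=[T^*A,T^*B]$. If $P\in\mathcal Dh$, then

$$T^*P\in\mathcal D(h\circ T),\qquad \rho_{T^*P}(d)=\rho_P(Td). \tag{2.1}$$

**DEFINITION 2.1** *A linear class is a vector subspace $W\subset\mathcal H_n$ such that $h\circ T\in W$ for all $h\in W$ and all linear $T:\mathbf R^n\to\mathbf R^n$. The class spanned by the linear forms and their absolute values is denoted by $Z$.*

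**DEFINITION 2.2** *A rule on $W$ is a map $Q$ with $Qh\in\mathcal Dh$ for all $h\in W$. It commutes with a group $G\subset GL(n)$ if*

$$Q(h\circ T)=T^*Qh,\qquad h\in W,\ T\in G.$$

*It is coordinate-free if it commutes with $GL(n)$. It is stable if $|Qh|\le M\|h\|$ for some $M$ and all $h\in W$.*

When no class is named, $W=\mathcal H_n$. Commuting with the dilations $\lambda I$, $\lambda>0$, means that $Q$ is positively homogeneous. For such a rule, stability, boundedness near $0$ and continuity at $0$ are equivalent.

The operation (1.2) commutes with $GL(n)$, and both of its sets lie in the ball of radius $2\|h\|$. Hence it is a stable coordinate-free rule on any class on which $Kh\in\mathcal Dh$.

The directional subderivative and superderivative of [11] are

$$\underline h(d)=\inf_{\mathcal Dh}\sigma_{A+B}(d),\qquad \bar h(d)=\inf_{\mathcal Dh}\sigma_{B-B}(d).$$

Put $m_h(d)=\max\{\underline h(d),\underline h(-d),\bar h(d)\}$. In these infima a different pair may be used for each direction. A stable coordinate-free rule must serve all directions with one pair.

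**PROPOSITION 2.3** *A coordinate-free rule on $W$ is stable if and only if there is an $M$ such that $\rho_{Qh}\le M\,m_h$ for all $h\in W$.*

PROOF For $P=[A,B]\in\mathcal Dh$, the pair $\hat P=[A+B,B-B]$ belongs to $\mathcal Dh$, and

$$\rho_{\hat P}(d)=\sigma_{B-B}(d)+\max\{h(d),h(-d),0\}\le2\rho_P(d).$$

So $m_h=\inf_P\rho_{\hat P}\le2\|h\|\,|\cdot|$, which proves sufficiency.

Conversely, let $Q$ be stable with constant $M$. Let invertible maps $T_j$ converge to $x\mapsto x_1d$. For every $P\in\mathcal Dh$,

$$|T_j^*Qh|\le M\|h\circ T_j\|\le M|T_j^*\hat P|.$$

In the limit, $\rho_{Qh}(d)\le M\rho_{\hat P}(d)$. □

We next construct the rules used in the positive statements. Let $E=-E$ be compact and convex. Let $\|h\|_E$ be the least $r\ge0$ such that both sets of some $P\in\mathcal Dh$ lie in $rE$, and suppose that it is finite. For $r\ge\|h\|_E$ put

$$g_r(h)=\sup\{g:\ g\text{ and }g+h\text{ are sublinear and both are at most }r\sigma_E\}.$$

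The pointwise supremum itself satisfies these conditions. In particular $|g_r(h)|\le r\sigma_E$. With $g=g_{2\|h\|_E}(h)$ define

$$Q_Eh=[\partial(g+h)(0),\,-\partial g(0)]\in\mathcal Dh.$$

Both sets lie in $2\|h\|_EE$, and the definition gives

$$Q_{\lambda E}=Q_E\quad(\lambda>0),\qquad Q_{T^*E}(h\circ T)=T^*Q_Eh\quad(T\in GL(n)). \tag{2.2}$$

**PROPOSITION 2.4** *If $E$ has interior points, $Q_E$ is a stable Lipschitzian rule. Among such sets $E$, the map $(E,h)\mapsto Q_Eh$ is locally Lipschitzian.*

PROOF The norms $\|\cdot\|_E$ and $\|\cdot\|$ are equivalent, so $Q_E$ is stable.

Let $g,g'$ be the functions selected for $h,h'$. Put $a=\|h\|_E$ and $\delta=\|h'-h\|_E$. If $a\le3\delta$, then $|g-g'|\le14\delta\sigma_E$. Otherwise let $s=3\delta/a$ and write $h'=(1-s)h+k$, where $\|k\|_E\le4\delta$. Since $2a(1-s)+4\delta=2a-2\delta\le2\|h'\|_E$, maximality gives

$$g'\ge(1-s)g+g_{4\delta}(k)\ge g-10\delta\sigma_E.$$

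Exchanging $h$ and $h'$, we get $|g-g'|\le14\delta\sigma_E$ in all cases.

Now fix $h$, and let $E\subset(1+\delta)E'$ and $E'\subset(1+\delta)E$, where $\delta\le1/4$. Then $2\|h\|_{E'}E'\supset2a(1-2\delta)E$. The function selected with $E'$ is therefore at least

$$(1-4\delta)g+4\delta g_a(h)\ge g-12\delta a\sigma_E.$$

Exchanging $E$ and $E'$ completes the proof. □

The set $E$ can be taken from $h$ itself. Define $E(h)$ by the seminorm

$$\sigma_{E(h)}(d)=\sup_x|h(x+d)-h(x)|\le2\|h\|\,|d|. \tag{2.3}$$

This set is the closed convex hull of the gradients of $h$ and their negatives. We call $h$ *full* if (2.3) is a norm, that is, if $h$ is not a function of fewer than $n$ linear forms.

Let $\pi$ be the orthogonal projection onto the span of $E(h)$. Then $h=h\circ\pi$, so $\pi^*P\in\mathcal Dh$ whenever $P\in\mathcal Dh$. Hence $\|h\|_{E(h)}$ is always finite.

**COROLLARY 2.5** *The rule $Q^\circ h:=Q_{E(h)}h$ is coordinate-free. It is locally Lipschitzian on the open set of full functions.*

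PROOF We have $E(h\circ T)=T^*E(h)$ for invertible $T$, and $|\sigma_{E(h)}(d)-\sigma_{E(h')}(d)|\le2\|h-h'\|\,|d|$. Apply (2.2) and Proposition 2.4. □

## 3. STABLE RULES FOR A CLASS AND A GROUP

We first construct functions that have a small quasidifferential in each of two coordinate systems, but none that is small in both.

Call $b\in\mathcal H_3$ a *bump* if it vanishes outside the double cone

$$\Gamma=\{(x,y,z):\max(|x|,|y|)\le|z|/4\}$$

and $\tau:=\max|b(\cdot,\cdot,1)|>0$. An example, with $\tau=1/4$, is

$$b_0=\max\{|x|,|y|,z/4\}-\max\{|x|,|y|\}.$$

For an integer $N\ge2$ put $p_i=(x_i,y_i)=(i,\ i^2/(2N))$. We place copies of $b$ along this parabola:

$$b^N(x,y,z)=\sum_{i=N+1}^{2N}b(x-x_iz,\ y-y_iz,\ z). \tag{3.1}$$

For distinct $i,j$ in the range of summation,

$$1\le|x_i-x_j|\le|y_i-y_j|\le2|x_i-x_j|. \tag{3.2}$$

Hence the cones $\Gamma_i=\{(x,y,z):(x-x_iz,y-y_iz,z)\in\Gamma\}$ meet only at the origin.

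**LEMMA 3.1** *There is a constant $C$, depending only on $b$, such that $b^N$ has quasidifferentials $P_1,P_2$ with*

$$\rho_{P_1}(e_1)\le C,\quad\rho_{P_1}(e_2)\le CN,\qquad\rho_{P_2}(e_1)\le CN,\quad\rho_{P_2}(e_2)\le C. \tag{3.3}$$

*For $b=b_0$ they can be taken to be pairs of polytopes with at most $5N$ vertices each.*

PROOF Write $b=g_1-g_2$, with $g_1,g_2$ sublinear and $L$-Lipschitzian in the maximum norm. For $s=1,2$ put

$$g_{s,i}=g_s(x-x_iz,\ y-y_iz,\ z),\qquad\ell_i=4L(2x_ix-x_i^2z),\qquad G_s^\pm=\max_{N<i\le2N}(\pm\ell_i+g_{s,i}).$$

The functions $G_s^\pm$ are sublinear. We claim that

$$b^N=(G_1^++G_1^-)-(G_2^++G_2^-). \tag{3.4}$$

Outside $\Gamma_j$ we have $g_{1,j}=g_{2,j}$. So both sides vanish outside the union of the cones.

Take a point of $\Gamma_i$ with $z=1$. Let $j\ne i$ and $D=|x_i-x_j|\ge1$. Since $|x-x_i|\le1/4$, (3.2) gives

$$\ell_i-\ell_j=4L\big((x-x_j)^2-(x-x_i)^2\big)\ge4L(D^2-D/2)\ge2LD\ge|g_{s,i}-g_{s,j}|.$$

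Thus the maximum defining $G_s^+$ is attained at $i$, and $G_1^+-G_2^+=b^N$ at this point. The maximum defining $G_s^-$ is attained among the indices $j\ne i$, and so $G_1^-=G_2^-$. At points of $\Gamma_i$ with $z=-1$, the two signs exchange roles. By homogeneity (3.4) follows.

Each bracket in (3.4) is $2L$-Lipschitzian in $y$ and $34LN$-Lipschitzian in $x$. This gives $P_2$. The same argument with $\ell_i=4L(2y_iy-y_i^2z)$ gives $P_1$.

The bump $b_0$ vanishes for $z\le0$. In that case $G_1^-=G_2^-$ everywhere, and these terms may be dropped. Each $G_s^+$ is a maximum of at most $5N$ linear forms. □

**LEMMA 3.2** *Let $h\in\mathcal H_3$ satisfy $|h-b^N|\le\tau/4$ on $[0,3N]^2\times\{1\}$. Then every $P\in\mathcal Dh$ satisfies*

$$\max\{\rho_P(e_1),\rho_P(e_2)\}\ge\tau N/7.$$

PROOF Let $M$ be the left side and $P=[A,B]$. We restrict all functions to the plane $z=1$. Put $F=\sigma_A+\sigma_{-B}$. Then $F+h$ and $F-h$ are convex, and

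$$|F(w)-F(w')|\le2M\|w-w'\|_1. \tag{3.5}$$

Choose $q$ with $|b(q,1)|=\tau$, so that $\|q\|_\infty\le1/4$. Put

$$w_i=q+p_i,\qquad v_i=w_{i+1}-w_i=\big(1,\ (2i+1)/(2N)\big).$$

Write $\delta_vF(w)=F(w+v)-2F(w)+F(w-v)$.

Let $N<i\le2N$. The points $w_i$ and $w_i\pm v_i/2$ lie in $[0,3N]^2$, and $|b^N(w_i)|=\tau$. The first coordinates of $w_i\pm v_i/2$ are at distance at least $1/4$ from every integer, so $b^N$ vanishes at these two points. Therefore $|\delta_{v_i/2}h(w_i)|\ge\tau$. By convexity,

$$\delta_{v_i}F(w_i)\ge2\delta_{v_i/2}F(w_i)\ge2|\delta_{v_i/2}h(w_i)|\ge2\tau.$$

Since $w_{i-1}=w_i-v_i+(0,1/N)$, (3.5) yields

$$F(w_{i+1})-2F(w_i)+F(w_{i-1})\ge2\tau-2M/N.$$

Summing over $i$, we obtain

$$2\tau N-2M\le\big(F(w_{2N+1})-F(w_{2N})\big)-\big(F(w_{N+1})-F(w_N)\big)\le2M(5+1/N)\le12M.\qquad\square$$

A function of three variables will also be regarded as a function of the first three coordinates of $\mathbf R^n$.

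**LEMMA 3.3** *Let $n\ge3$ and let $b$ be a bump. There is a $c>0$, depending only on $b$, with the following property. If $T\in GL(n)$ and $\|T\|=\|T^{-1}\|=t\ge2$, then the linear class generated by $b$ contains a function $k$ such that*

$$\|k\|\le1,\qquad\|k\circ T\|\le1, \tag{3.6}$$

$$\max\{|R|,|T^*R|\}\ge ct\qquad\text{for every }R\in\mathcal Dk. \tag{3.7}$$

*For $b=b_0$, each of $k$ and $k\circ T$ has a quasidifferential consisting of polytopes in the unit ball with at most $5t$ vertices each.*

PROOF Choose orthonormal coordinates along the axes of the image of the unit ball under $T$. Order them so that the first semiaxis is $1/t$ and the second is $t$. The others are at most $t$.

Let $N=\lfloor t\rfloor$ and

$$u(d)=b^N(d_1,d_2,\eta d_3). \tag{3.8}$$

The pairs of Lemma 3.1 give quasidifferentials of $u$, again denoted by $P_1,P_2$. They lie in the span of $e_1,e_2,e_3$ and satisfy (3.3). Choose $\eta>0$ so small that $\rho_{P_s}(e_3)\le C/N$ for $s=1,2$.

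Put $S=\operatorname{diag}(1,1/N,1,\dots,1)$ and $k=(u\circ S)/(5C)$. Since $N\le t\le2N$,

$$|S^*P_1|\le3C,\qquad|T^*S^*P_2|\le CN/t+2Ct/N\le5C.$$

This proves (3.6) and the assertion about $b_0$.

If $R\in\mathcal Dk$, then $5C(S^{-1})^*R\in\mathcal Du$. Restrict to the first three coordinates and undo the scaling of the third. By (2.1) and Lemma 3.2,

$$5C\max\{\rho_R(e_1),N\rho_R(e_2)\}\ge\tau N/7.$$

Finally, $|R|\ge\rho_R(e_1)$ and $|T^*R|\ge t\rho_R(e_2)$. So (3.7) holds with $c=\tau/(70C)$. □

The next two lemmas show that passing to a smaller class does not remove these functions.

**LEMMA 3.4** *Let $n\ge3$. If a linear class $W$ contains a piecewise linear function $h\notin Z$, then it contains a bump.*

PROOF Take a finite arrangement of hyperplanes through the origin on whose cells $h$ is linear. Let $H$ be one of them, with unit normal $\nu$. For $p\in H$ lying on none of the others, put

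$$j_H(p)=h'(p;\nu)+h'(p;-\nu).$$

This function is locally constant. If every $j_H$ were constant, then $h-\frac12\sum_Hj_H|\langle\nu,\cdot\rangle|$ would have the same gradient on any two adjacent cells. It would be linear, and $h$ would belong to $Z$.

So $j_H(p)\ne j_H(p')$ for some $H,p,p'$. As $\dim H\ge2$, we may take $p,p'$ linearly independent. The function

$$\varphi(x,y,z)=h\big(x(p'-p)+y\nu+zp\big)$$

belongs to $W$. It is linear on the cells of a finite arrangement of planes in $\mathbf R^3$.

For $v\in\mathbf R^2$ define

$$\Delta_v\varphi(w,z)=\varphi(w+zv,z)-\varphi(w,z).$$

These operators commute and preserve $W$. For each plane $\Pi\ne\{z=0\}$ of the arrangement, choose $v_\Pi\ne0$ with $(v_\Pi,0)\in\Pi$. Put

$$b=\Delta_{e_1}^2\prod_\Pi\Delta_{v_\Pi}\,\varphi\in W.$$

On either plane $z=\pm1$, the distributional Hessian of $\varphi$ is a sum of measures, one on each line cut out by a plane $\Pi$. Each has a piecewise constant density with finitely many steps. The operator $\Delta_{v_\Pi}$ is a difference along the corresponding line, so it makes that measure compactly supported. The other differences preserve compactness of the support. Thus $\prod\Delta_{v_\Pi}\varphi$ is affine outside a disc, and $b$ vanishes outside a larger disc. Also $b=0$ when $z=0$.

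It remains to show that $b(\cdot,\cdot,1)\not\equiv0$. Let $\psi$ be a continuous piecewise affine function on $\mathbf R^2$ with finitely many pieces. For fixed $y_0$, the function

$$x\mapsto\partial_y^+\psi(x,y_0)-\partial_y^-\psi(x,y_0)$$

agrees, outside a finite set, with a step function. That step function is zero for all but finitely many $y_0$. Let $a_\psi(x_0,y_0)$ be its right limit minus its left limit at $x_0$.

The function $a_\psi$ has finite support. The map $\psi\mapsto a_\psi$ is linear and commutes with translations. For $\psi=\varphi(\cdot,\cdot,1)$ and $y_0=0$, the step function equals $j_H(p)$ near $x=0$ and $j_H(p')$ near $x=1$. Hence $a_\psi\ne0$. A difference with nonzero step is injective on functions of finite support, so $a_{b(\cdot,\cdot,1)}\ne0$.

Therefore $b(rx,ry,z)$ is a bump for large $r$. □

**LEMMA 3.5** *Let $n\ge3$, and let a linear class $W$ contain a nonlinear function that is $C^2$ away from the origin. Then there is a bump with the following property. For every $T$ as in Lemma 3.3, the function $k$ constructed there is a locally uniform limit of functions $k_j\in W$ with $\|k_j\|\le3$ and $\|k_j\circ T\|\le3$.*

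PROOF Identify positively homogeneous functions with their restrictions to the unit sphere. Let $X$ be the complexification of the $C^2$ closure of $W\cap C^2$. It is invariant under $GL(n)$.

The space $Y_m$ of spherical harmonics of degree $m$ is irreducible under rotations, and the projection onto it is a weighted integral of rotations. So $Y_m\subset X$ as soon as some member of $X$ has a nonzero component in $Y_m$. By hypothesis this occurs for some $m\ne1$.

Differentiation along one-parameter subgroups shows that the operators $x_i\partial_j$ map the smooth members of $X$ into $X$. Let $\zeta=x_1+\mathrm ix_2$ and $\varphi_m=\zeta^m|x|^{1-m}\in Y_m$. On the sphere,

$$\zeta\partial_{\bar\zeta}\varphi_m=\tfrac{1-m}2\,\varphi_{m+2},\qquad\bar\zeta\partial_\zeta\varphi_m=|\zeta|^2\Big(m-\tfrac{m-1}2|\zeta|^2\Big)\varphi_{m-2}\quad(m\ge2).$$

The last function has a positive inner product with $\varphi_{m-2}$. Hence $X$ contains every $Y_m$ of one parity. It therefore contains all smooth even functions or all smooth odd functions.

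Take the bump $b_0(d)\pm b_0(-d)$ of that parity. Then $k$ has the same parity. By (3.6) and (2.1), $\|k\circ U\|\le1$ and $\|k\circ U\circ T\|\le2$ for all rotations $U$ near the identity. Averages of $k\circ U$ against smooth probability densities concentrated near the identity satisfy the same bounds. They are smooth and converge locally uniformly to $k$.

Approximate these averages in $C^2$ by members of $W$. Convergence in $C^2$ implies convergence in $\|\cdot\|$, because $\varphi+C_n\|\varphi\|_{C^2}|\cdot|$ is sublinear. This gives the functions $k_j$. □

We can now give the classification.

**THEOREM 3.6** *Let $G\subset GL(n)$ be a group containing the dilations. Let $W$ be either $\mathcal H_n$, or a linear class generated by functions each of which is piecewise linear or $C^2$ away from the origin. A stable rule on $W$ commuting with $G$ exists if and only if at least one of the following holds:*

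1. *$n\le2$;*
2. *$G$ preserves an inner product up to positive scalar factors;*
3. *$W\subset Z$.*

*In cases 1 and 3 one may take the kernel (1.2). In case 2 the rule may be taken Lipschitzian.*

PROOF *Necessity.* Suppose that $n\ge3$ and $W\not\subset Z$. Then Lemma 3.4 or Lemma 3.5 applies and provides a bump. Let $Q$ commute with $G$ and be stable with constant $M$.

Take $T\in G$, and multiply it by a positive scalar so that $\|T\|=\|T^{-1}\|=t$. Suppose $t\ge2$. Let $k$ be given by Lemma 3.3, and let $k_j$ be as in Lemma 3.5. In the case of Lemma 3.4 take $k_j=k$. Then

$$|Qk_j|\le3M,\qquad|T^*Qk_j|=|Q(k_j\circ T)|\le3M.$$

A subsequence of the pairs $Qk_j$ converges to some $R\in\mathcal Dk$. Now (3.7) gives $ct\le3M$.

Thus the condition numbers of the elements of $G$ are bounded. The group $\{|\det T|^{-1/n}T:T\in G\}$ therefore has compact closure in $GL(n)$. Averaging an inner product over this closure gives case 2.

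*Sufficiency.* In case 2, let $\sigma_E$ be the norm of the inner product. For $T\in G$, the set $T^*E$ is a positive multiple of $E$. By (2.2) and Proposition 2.4, $Q_E$ is the required rule.

In case 3 we use the known fact that the evident decomposition of a member of $Z$ is the least one; compare [3]. Write $h=\ell+\sum c_j|\langle a_j,\cdot\rangle|$, with $\ell$ linear and the $a_j$ nonzero and pairwise nonparallel. Put

$$g_0=\sum_{c_j<0}|c_j|\,|\langle a_j,\cdot\rangle|.$$

Suppose that $g$ and $g+h$ are sublinear. On a line crossing the hyperplanes $a_j^\perp$ at distinct points, $g''\ge(h'')^-=g_0''$ as measures. Such lines are dense, so $g-g_0$ is sublinear.

Consequently every quasidifferential of $h$ has the form $[A_0+D,B_0-D]$, where $[A_0,B_0]$ corresponds to $g_0$. Since $0\in D-D$, we obtain $Kh=[A_0+B_0,B_0-B_0]\in\mathcal Dh$.

In case 1, $\mathcal H_1=Z$, and $Kh\in\mathcal Dh$ for all $h\in\mathcal H_2$ by [5]. □

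**COROLLARY 3.7** *For a class $W$ as in Theorem 3.6, the kernel (1.2) is a quasidifferential of every $h\in W$ if and only if $n\le2$ or $W\subset Z$. When it is not, no other stable coordinate-free rule on $W$ exists.*

**REMARK 1** For $n\ge3$, linear combinations of maxima of two linear forms have a stable coordinate-free rule. Linear combinations of maxima of three linear forms have none. Nor do linear combinations of the Euclidean seminorms $|Td|$.

**2** The proof of necessity uses the commutation property only through an inequality $|T^*Qh|\le M'|Q(h\circ T)|$, with $M'$ independent of $h$ and $T$. A chain rule holding only up to a constant factor is therefore excluded as well.

**3** A construction that uses the whole function $f$, and not only $f'(x;\cdot)$, defines a rule when it is applied to $f=h$ at $x=0$. The obstruction applies to such constructions too.

## 4. CONTINUITY OF A COORDINATE-FREE RULE

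Theorem 3.6 concerns continuity at $h=0$. The next theorem treats every $h$ and shows that the set in Corollary 2.5 cannot be enlarged.

**THEOREM 4.1** *Let $n\ge3$ and $h_0\in\mathcal H_n$. If $h_0$ is full, the coordinate-free rule $Q^\circ$ is Lipschitzian near $h_0$. If $h_0$ is not full, every coordinate-free rule is unbounded in every neighborhood of $h_0$.*

PROOF The first assertion is Corollary 2.5.

Suppose that $h_0$ is constant along the lines parallel to a unit vector $e$. Choose a unit vector $e'\perp e$, and let $Td=d+s\langle d,e'\rangle e$ with $s\ge2$. Then $h_0\circ T=h_0$. The maps $T$ and $T^{-1}$ are conjugate by a reflection, so $\|T\|=\|T^{-1}\|=t\ge s$.

Take $k$ from Lemma 3.3 with $b=b_0$, and put

$$h_1=h_0+t^{-1/2}k,\qquad h_2=h_1\circ T=h_0+t^{-1/2}\,k\circ T.$$

Both functions are within $t^{-1/2}$ of $h_0$.

By projecting a smallest pair, choose $P_0\in\mathcal D(-h_0)$ with both sets in $e^\perp$ and $|P_0|=\|h_0\|$. Then $T^*P_0=P_0$. For a coordinate-free rule $Q$, the pair $R=t^{1/2}(Qh_1+P_0)$ belongs to $\mathcal Dk$, and $T^*R=t^{1/2}(Qh_2+P_0)$. By (3.7),

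$$\max\{|Qh_1|,|Qh_2|\}\ge ct^{1/2}-\|h_0\|. \tag{4.1}$$

Let $s\to\infty$. □

The continuity question in [11] concerns the dependence on the point $x$. The functions $h_1,h_2$ in (4.1) do not depend on $Q$, so one example serves for all rules.

**THEOREM 4.2** *Let $n\ge3$. There are convex $1$-Lipschitzian functions $F_1,F_2$ on $\mathbf R^n$ such that $f=F_1-F_2$ has the following property. For every coordinate-free rule $Q$, the mapping $x\mapsto Q\big(f'(x;\cdot)\big)$ is unbounded on every nonempty open set. In particular, it is nowhere upper semicontinuous.*

The same $f$ has the bounded upper semicontinuous quasidifferential mapping $[\partial F_1,-\partial F_2]$.

PROOF We first localize a piecewise linear function $k=g_1-g_2$, where $g_1,g_2$ are support functions of polytopes in the ball of radius $\varepsilon$. For $r>0$ put

$$\tilde g_s(d)=\max\{g_s(d),\ 2\varepsilon\|d\|_1-\varepsilon r\},\qquad s=1,2.$$

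These functions are convex, piecewise affine and $2\sqrt n\,\varepsilon$-Lipschitzian. Their difference equals $k$ for $\|d\|_1\le r/3$ and vanishes for $\|d\|_1\ge r$.

Let $U_1,U_2,\dots$ be the open balls with rational centers and radii. Put $\varepsilon_j=2^{-j-2}/\sqrt n$ and $f_0=0$. We construct piecewise affine functions $f_j$ and mark two points at each step.

At step $j$, choose a ball $U\subset U_j$ on which $f_{j-1}$ is affine and whose closure contains no point marked earlier. The linear part $\ell$ of $f_{j-1}$ on $U$ is not full. By (4.1) and the last assertion of Lemma 3.3, there are $k_1,k_2$ of the above form, with $\varepsilon=\varepsilon_j$, such that

$$\max\{|Q(\ell+k_1)|,|Q(\ell+k_2)|\}\ge j$$

for every coordinate-free $Q$. Mark two points of $U$. Add to $f_{j-1}$ localized copies of $k_1,k_2$ centered at these points, with disjoint supports inside $U$. This defines $f_j$.

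Normalize all the convex functions used to vanish at the origin, and sum them to obtain $F_1$ and $F_2$. Each sum has Lipschitz constant at most $\sum_j4\sqrt n\,\varepsilon_j=1$.

Since the Lipschitz constants are summable, directional derivatives may be taken term by term. Each term of $f$ added after step $j$ is constant near the two points marked at that step. Hence the directional derivatives of $f$ at these points are $\ell+k_1$ and $\ell+k_2$. Every nonempty open set contains $U_j$ for infinitely many $j$, and the theorem follows. □

## 5. OTHER RESULTS

Stability can be restored by bounding the number of vertices, or by allowing an error. We find the order of the best constant in both cases.

Let $\mathcal P_N$ be the set of $h\in\mathcal H_n$ having a quasidifferential that consists of two polytopes with at most $N$ vertices each.

**THEOREM 5.1** *In every dimension,*

$$|Q^\circ h|\le(8N+4)\|h\|,\qquad h\in\mathcal P_N.$$

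*If $n\ge3$ and $N\ge10$, then for every coordinate-free rule $Q$ there is a nonzero $h\in\mathcal P_N$ with $|Qh|\ge c'N\|h\|$. Here $c'>0$ is an absolute constant.*

PROOF For the lower bound, apply Lemma 3.3 with $b=b_0$, $t=N/5$ and $T=\operatorname{diag}(1/t,t,1,\dots,1)$. One of $k$ and $k\circ T$ has the required property.

For the upper bound, write $h=g_1-g_2$, each $g_s$ being a maximum of at most $N$ linear forms. Let $C_i$ be the maximal cones of linearity of $g_2$; there are at most $N$ of them. Let $\gamma_i$ be the support function of

$$2E(h)\cap\{\xi:\langle\xi,d\rangle\le0\text{ for all }d\in C_i\}.$$

Then $\gamma_i=0$ on $C_i$. Put $g=\sum\gamma_i$. We claim that $g+h$ is convex.

Take an arrangement of hyperplanes through the origin on whose cells $g_1$ and $g_2$ are linear. Consider a line, with direction $v$, that crosses these hyperplanes at distinct points. Suppose that the slope of $h$ along the line decreases at a point $x$. Then $g_2$ has a kink there, so the line leaves some $C_i$ through a facet.

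Let $\xi$ be the gradient of $h$ before $x$ minus its gradient after $x$. Then $\xi\in2E(h)$. It is normal to the facet, and $\langle\xi,v\rangle>0$, so it is an outer normal of $C_i$. Hence $\gamma_i\ge\langle\xi,\cdot\rangle$, with equality at $x$. The slope of $\gamma_i$ therefore increases at $x$ by at least $\langle\xi,v\rangle$, which is the decrease in the slope of $h$.

So $g+h$ is convex on such lines, and by continuity on all lines. Both $g$ and $g+h$ are at most $(2N+1)\sigma_{E(h)}$. Thus $\|h\|_{E(h)}\le2N+1$, and the sets of $Q^\circ h$ lie in $(4N+2)E(h)$. Now use (2.3). □

By an *$\varepsilon$-rule* we mean a map that assigns to each $h\in\mathcal H_n$ a quasidifferential $Qh$ of some function $h_\varepsilon$ with

$$|h_\varepsilon(d)-h(d)|\le\varepsilon\,\sigma_{E(h)}(d),\qquad d\in\mathbf R^n. \tag{5.1}$$

This measure of the error does not depend on the coordinates.

**THEOREM 5.2** *Let $n\ge3$ and $0<\varepsilon\le1/96$. There is a coordinate-free $\varepsilon$-rule with $|Qh|\le C_n\varepsilon^{-1}\|h\|$. If a coordinate-free $\varepsilon$-rule satisfies $|Qh|\le M\|h\|$ for all $h$, then $M\ge c''/\varepsilon$. Here $C_n$ depends only on $n$, and $c''>0$ is an absolute constant.*

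PROOF Let $F$ be the Löwner ellipsoid of $E(h)$ in its span, so that $E(h)\subset F\subset\sqrt n\,E(h)$. The function $h$ is $1$-Lipschitzian on the Euclidean space $V=\mathbf R^n/E(h)^\perp$ with norm $\sigma_F$.

Put $\delta=\varepsilon/\sqrt n$. Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$, with $\chi(0)>0$. Let $h_\varepsilon$ be the average of $h\circ U$ over the rotations $U$ of $V$, with density proportional to $\chi(\|U-I\|_{HS}/\delta)$. Then (5.1) holds.

Placing one derivative on $h$ and one on the density bounds the second derivatives of $h_\varepsilon$ on the unit sphere of $V$ by $C_n'/\delta$. Take $C_n'\ge1$ and $g=C_n'\delta^{-1}\sigma_F$. Then $g$ and $g+h_\varepsilon$ are sublinear; when $\dim V\le1$ this is immediate. They define a pair of the required size, by (2.3). Every step commutes with $GL(n)$.

For the lower bound take $b=b_0$, $N=\lfloor1/(48\varepsilon)\rfloor$, and $u$ as in (3.8). The nonzero gradients of $b^N$ are

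$$(\mp1,\ 0,\ \tfrac14\pm x_i)\qquad\text{and}\qquad(0,\ \mp1,\ \tfrac14\pm y_i).$$

So $\sigma_{E(b^N)}\le3N$ on $[0,3N]^2\times\{1\}$. At the corresponding points of $\mathbf R^n$, the error (5.1) for $u$ is at most $1/16=\tau/4$. Lemma 3.2 gives

$$\max\{\rho_{Qu}(e_1),\rho_{Qu}(e_2)\}\ge N/28.$$

Let $S=\operatorname{diag}(1,1/N,1,\dots,1)$ and $S'=\operatorname{diag}(1/N,1,1,\dots,1)$. By (3.3) and the choice of $\eta$, both $\|u\circ S\|$ and $\|u\circ S'\|$ are at most $3C$. Hence

$$\rho_{Qu}(e_1)\le|Q(u\circ S)|\le3CM,\qquad\rho_{Qu}(e_2)\le|Q(u\circ S')|\le3CM.$$

Therefore $M\ge N/(84C)$, and $N\ge1/(96\varepsilon)$. □

## REFERENCES

[1] Alesker, S. (2001): Description of translation invariant valuations on convex sets with solution of P. McMullen's conjecture. Geom. Funct. Anal., Vol. 11, pp. 244–272.

[2] de Boor, C., K. Höllig and S. Riemenschneider (1993): Box splines. Springer, New York.

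[3] Brandenburg, M.-C., M. Grillo and C. Hertrich (2024): Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907.

[4] Demyanov, V.F. and A.M. Rubinov (1986): Quasidifferential calculus. Optimization Software, New York.

[5] Gao, Y., Z.Q. Xia and L.W. Zhang (2001): Kernelled quasidifferential for a quasidifferentiable function in two-dimensional space. J. Convex Anal., Vol. 8, pp. 401–408.

[6] Grzybowski, J. (1994): Minimal pairs of convex compact sets. Arch. Math., Vol. 63, pp. 173–181.

[7] Lin, S.D., F.M. Xiao, Z.Q. Xia and L.P. Pang (2014): Research on adjoint kernelled quasidifferential. Abstr. Appl. Anal., Vol. 2014, Article 131482.

[8] Pallaschke, D. and R. Urbański (2002): Pairs of compact convex sets. Kluwer, Dordrecht.

[9] Scholtes, S. (1992): Minimal pairs of convex bodies in two dimensions. Mathematika, Vol. 39, pp. 267–273.

[10] Veselý, L. and L. Zajíček (2018): A non-DC function which is DC along all convex curves. J. Math. Anal. Appl., Vol. 463, pp. 167–175.

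[11] Xia, Z.Q. (1987): The ⊛-kernel for a quasidifferentiable function. WP-87-89, IIASA, Laxenburg, Austria.

[12] Xia, Z.Q. (1993): On quasidifferential kernels. Demonstratio Math., Vol. 26, No. 1.

[13] Zalgaller, V.A. (2000): Representation of functions of several variables by differences of convex functions. J. Math. Sci., Vol. 100, pp. 2209–2227.
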